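\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\Pd}{Pd}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\norm{#1}_{\mathrm{op}}}
\newcommand{\Dt}{\widetilde{D}}

\title{Optimal regret for general sets of quantum objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

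\begin{document}
\maketitle

\begin{abstract}
A learner who predicts the statistics of a quantum object usually knows a convex set of matrices that contains it.
Bansal, George, Ghosh, Sikora and Zheng bounded the regret over any such set by its largest trace and its range of entropies.
We prove a stronger, dimension-free bound in terms of an integral of hockey-stick divergences and the matrix variance of the observables, together with lower bounds for each individual set.
Our bound equals the minimax regret up to constants for every set of positive semidefinite matrices whose diameter is comparable to its largest trace, once the horizon moderately exceeds the variance.
With no condition on the set, the horizon or the variance, it is optimal within a factor $O(\sqrt{\ln\ln d})$ in dimension $d$.
As an application, we determine up to universal constants the minimax regret for states obeying an arbitrary energy constraint.
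The main tool is a multiscale decomposition of a Hermitian matrix relative to a positive matrix with which it need not commute.
\end{abstract}

\section{Introduction}

Reconstructing a quantum state takes resources that grow exponentially with the number of qubits.
Predicting its measurement statistics can be far cheaper, even against an adversary: Aaronson, Chen, Hazan, Kale and Nayak \cite{ACHKN} learn a $d$-dimensional state over $T$ rounds with regret $O(\sqrt{T\ln d})$.
Bansal, George, Ghosh, Sikora and Zheng \cite{BGGSZ} extended this to compact convex sets of positive semidefinite matrices.
Such a set may describe the type of the object, or it may record prior knowledge, such as a bound on the energy.

This raises the question of which property of the set determines the regret.
We show that entropy does not, and we identify a quantity that does.

\subsection{Online learning over sets of matrices}

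In round $t$, a learner chooses $\omega_t$ from a compact convex set $\K\subseteq\Herm(\X)$, where $d=\dim(\X)\ge3$.
The adversary then reveals a Hermitian \emph{co-object} $E_t$ and a convex $B$-Lipschitz loss $\ell_t:\mathbb R\to\mathbb R$.
The regret is
\[
\R_T=\sum_{t=1}^T\ell_t(\ip{E_t}{\omega_t})-\min_{\omega\in\K}\sum_{t=1}^T\ell_t(\ip{E_t}{\omega}).
\]
We write $\Delta>0$ for the trace-norm diameter of $\K$.
When $\K\subseteq\Pos(\X)$, we write $A$ for the largest trace in $\K$ and $D^2$ for the largest difference of von Neumann entropies in $\K$.

\subsubsection{Known regret bounds and related work}

Suppose that $\K\subseteq\Pos(\X)$ contains a positive multiple of the identity and that $\op{E_t}\le C$.
The main theorem of \cite{BGGSZ} states that regularized follow-the-leader (RFTL) achieves
\begin{equation}\label{eq:old}
\R_T\le4BCD\sqrt{AT}.
\end{equation}
Schatten-norm regularizers give the alternative bound $O(BC\Delta\sqrt{T\ln d})$ \cite{KST}.
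For states, Gong, Li, Wang and Zhang \cite{GLWZ} replace $\ln d$ by the relative entropy between the comparator and the maximally mixed state.
Bansal and Liu \cite{BL} find the minimax regret over all states when the effects have bounded Frobenius norm.
Other special classes are treated in \cite{RCEK,MAGR}.

For general sets, near-optimal regularizers are known to exist under symmetry assumptions.
They are defined by a supremum over martingales \cite{SST} or computed in time exponential in the dimension \cite{GSJ}, and these constructions give no closed expression for the regret.

\subsubsection{Our setting}

We keep the protocol above and track one more parameter.
For $1\le V\le T$, we assume
\begin{equation}\label{eq:adm}
\op{E_t}\le C\quad\text{for all }t,\qquad \sum_{t=1}^TE_t^2\le C^2V\id.
\end{equation}
At $V=T$ the second condition follows from the first, and we are in the setting of \cite{BGGSZ}.
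A much smaller $V$ is possible when the co-objects probe different subspaces.
Let $\R^*(\K;V,T)$ be the least worst-case expected regret of any learner under \eqref{eq:adm}, for $B=C=1$.
The symbols $\lesssim$ and $\asymp$ hide universal constants only.

\subsection{Main results}

Let $X_+$ denote the positive part of a Hermitian matrix $X$, and put $w(s)=1+\sqrt{V/(1+s)}$.
For a positive definite \emph{reference} $Q$, define
\begin{equation}\label{eq:Gamma}
\Gamma_Q=\sqrt V\,\Tr Q+\max_{\omega,\omega'\in\K}\int_0^Tw(s)\,\Tr(\omega-\omega'-e^sQ)_+\,ds,
\qquad \Gamma(\K;V,T)=\inf_{Q}\Gamma_Q.
\end{equation}
The trace under the integral is a hockey-stick divergence.
The minimization is a convex problem in one $d\times d$ matrix.
Our first result is proved in Section~\ref{sec:upper}.

\begin{theorem}[Regret bound]\label{thm:upper}
Let $\K\subseteq\Herm(\X)$ be compact and convex, let each $\ell_t$ be convex and $B$-Lipschitz, and assume \eqref{eq:adm}.
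For every $Q\in\Pd(\X)$, Algorithm~\ref{alg} guarantees
\[
\R_T\le2400\,BC\,\Gamma_Q.
\]
In particular, $\R^*(\K;V,T)\lesssim\Gamma(\K;V,T)$.
\end{theorem}

Under the hypotheses of \eqref{eq:old}, Proposition~\ref{prop:compare} gives
\[
\Gamma(\K;V,T)\le10D\sqrt{AV}+4\min\{D^2,AT\}\le14D\sqrt{AT}.
\]
Thus Theorem~\ref{thm:upper} contains \eqref{eq:old} up to a constant, which we have not optimized.
Our second result, proved in Section~\ref{sec:lower}, is a converse for each set separately.

\begin{theorem}[Optimality]\label{thm:lower}
Let $\K\subseteq\Herm(\X)$ be compact and convex.
\begin{enumerate}
\item[(i)] If $\K\subseteq\Pos(\X)$ and $T\ge V\ln\ln d+(\ln d)^2$, then
\[
\Gamma(\K;V,T)\lesssim\R^*(\K;V,T)+A\sqrt V\lesssim\frac A\Delta\,\R^*(\K;V,T).
\]
Hence $\R^*(\K;V,T)\asymp\Gamma(\K;V,T)$ whenever $\Delta\gtrsim A$.
\item[(ii)] For every $T\ge1$,
\[
\Gamma(\K;T,T)\lesssim\sqrt{\ln(2+\min\{T,\ln d\})}\;\R^*(\K;T,T).
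\]
Moreover, if $\gamma\in(1/2,1]$ and $\R^*(\K;t,t)\le\kappa t^\gamma$ for all $t\le T$, then $\Gamma(\K;T,T)\le c_\gamma\kappa T^\gamma$, where $c_\gamma$ depends only on $\gamma$.
\end{enumerate}
\end{theorem}

The condition $\Delta\gtrsim A$ holds for every set containing $0$, and for every set of states with two members at constant trace distance.
Appendix~\ref{app:sharp} shows that neither the term $V\ln\ln d$ in (i) nor the factor $\sqrt{\ln\ln d}$ in (ii) can be reduced in order.

\paragraph{Challenge \#1: Coherence between scales.}
For diagonal matrices, one can sort the coordinates by their ratio $e^s$ to the reference and give each scale its own learning rate.
A general matrix also has blocks connecting two different scales.
Such a block must be charged to the smaller scale, since charging it to the larger one can lose a factor $\sqrt{\ln d}$.

\paragraph{Solution \#1: A one-sided decomposition.}
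We write $\omega-\omega'$ as a sum of terms $Y+Y^*$ in which the reference controls only the left side of $Y$.
Each term is extracted by the geometric-mean filter that Regula, Lami and Datta \cite{RLD} used to sharpen a lemma of Datta and Renner.
Choosing a reference to tame a subset of $L_1$ goes back to Rosenthal \cite{Ros}, with noncommutative versions by Pisier \cite{Pis} and by Junge and Parcet \cite{JP}.
Here we need all scales at once, with only a constant loss.

\paragraph{Challenge \#2: A hard instance inside an arbitrary set.}
The usual lower bound encodes random bits in orthogonal states.
A general set contains no such states, and its difficulty may be spread over many scales.

\paragraph{Solution \#2: A tournament among random objects.}
The dual of \eqref{eq:Gamma} supplies a random object and tests that an independent object rarely passes.
We sample many objects and eliminate half of them at a time.
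A sequential decoder, as in classical-quantum channel coding \cite{GLM,Sen}, assigns different scales to different outcomes of one measurement.
Every scale can then spend the whole variance budget.

\subsubsection{Regret bounds for constrained quantum states}

Corollary~\ref{cor:energy} determines $\R^*(\K;T,T)$ up to universal constants for $\K=\{\rho:\ip H\rho\le\beta\}$, for every Hamiltonian, energy bound and horizon.
We mention two cases.

\paragraph{Example \#1: States near a target.}
If $\K$ consists of the states whose overlap with a known pure state is at least $1-\beta$, where $0<\beta\le1$, then
\[
\R^*(\K;T,T)\asymp\sqrt{\beta T}+\beta\sqrt{T\min\{T,\ln d\}}.
\]
For $\beta=1/\ln d$ this is $\sqrt{T/\ln d}$.
Here $\Delta\asymp\sqrt\beta$, and the relative-entropy radius of $\K$ about any state is at least $\beta\ln(d-1)$.
The entropic and Schatten bounds above are therefore no better than order $\sqrt T$.

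\paragraph{Example \#2: Slowly growing spectra.}
If $H$ has eigenvalues $(\ln k)^\theta$ for $1\le k\le d$, with $\theta>0$, $\beta=1$ and $d\ge e^T$, then the minimax regret is of order $T^{\max\{1/2,\,1-\theta\}}$.
For $\theta<1$, the quantity $D$ diverges as $d\to\infty$.

\subsubsection{Limitations and future work}

Our lower bounds let the adversary use all co-objects satisfying \eqref{eq:adm}.
Smaller families, such as interactive measurements, may allow smaller regret.
The algorithm takes $V$, $T$, $Q$ and $\Gamma_Q$ as inputs, and we make no claim about its running time.
An explicit formula that is exact up to constants for all sets at $V=T$ remains open.

\subsection{Regret analysis}\label{sec:alg}

Fix $\omega_0\in\K$ and $Q\in\Pd(\X)$.
Let $\Pi_k$ project onto the eigenvectors of $Q$ with eigenvalue at least $2^k$.
The index $k$ runs from $k_0=\lfloor\log_2\lambda_{\min}(Q)\rfloor$ to $\lfloor\log_2\lambda_{\max}(Q)\rfloor$, so that
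\begin{equation}\label{eq:ranks}
\Pi_{k_0}=\id,\qquad\sum_k2^k\Tr\Pi_k\le2\Tr Q.
\end{equation}
The index $j$ runs from $0$ to $J=\lfloor\log_4T\rfloor$.
Set
\[
\eta_j=\tfrac12\min\{1,2^j/\sqrt V\},\qquad\lambda_{jk}=4^{-j}2^k.
\]
The learner keeps matrices $U_{jk}\in\Pos(\X\oplus\X)$.
Writing $Y_{jk}$ for the upper right block of $U_{jk}$, we tie them to the hypothesis through the closed convex set
\[
\mathcal L=\Big\{(\omega,U):\ \omega\in\K,\ U_{jk}\ge0,\ 
\Big\lVert\omega-\omega_0-\sum_{j,k}(\Pi_kY_{jk}+Y_{jk}^*\Pi_k)\Big\rVert_1\le\frac{30\Gamma_Q}{T}\Big\}.
\]
The regularizer is built from $\Dt(P\|P')=\Tr(P\ln P-P\ln P'-P+P')$.

\begin{algorithm}[H]
\caption{Multiscale RFTL}\label{alg}
\begin{algorithmic}[1]
\State Set $F_0(U)\gets\sum_{j,k}\eta_j^{-1}\Dt(U_{jk}\|\lambda_{jk}\id)$.
\For{$t\gets1$ \textbf{to} $T$}
\State Let $(\omega_t,U^t)$ minimize $F_{t-1}$ over $\mathcal L$, and predict $\omega_t$.
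\State With $\ell_t'$ a subderivative of $\ell_t$, set
\[
\nabla_t\gets\frac{\ell_t'(\ip{E_t}{\omega_t})}{BC}E_t,\qquad
G_{tk}\gets\begin{bmatrix}0&\Pi_k\nabla_t\\ \nabla_t\Pi_k&0\end{bmatrix}.
\]
\State Set $F_t(U)\gets F_{t-1}(U)+\sum_{j,k}\ip{G_{tk}+\eta_jG_{tk}^2}{U_{jk}}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Positive semidefinite lifts were used for matrix prediction in \cite{HKS}.
The quadratic correction comes from \cite{CMS,SL}, and its combination with several learning rates from \cite{CLW}.
These ideas yield a bound in terms of any lift of the comparator (Lemma~\ref{lem:rftl}).
The main work is to show that every comparator has a cheap lift (Lemma~\ref{lem:decomp}).

\section{Preliminaries}

\subsection{Linear algebra}

The sets $\Herm(\X)$, $\Pos(\X)$ and $\Pd(\X)$ consist of the Hermitian, positive semidefinite and positive definite operators on $\X$.
We use $\ip XY=\Tr(X^*Y)$, and $\norm\cdot_1$ and $\norm\cdot_2$ are the trace and Frobenius norms.
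For Hermitian $X$,
\[
\Tr X_+=\max\{\ip PX:P\text{ a projector}\}=\min\{\Tr R:R\ge0,\ R\ge X\}.
\]
Hence $X\mapsto\Tr X_+$ is monotone and subadditive.
If $M_o\ge0$ and $\sum_oM_o\le\id$, Kadison's inequality gives, for real $c_o$,
\begin{equation}\label{eq:kadison}
\Big(\sum_oc_oM_o\Big)^2\le\sum_oc_o^2M_o.
\end{equation}
We also use the Golden--Thompson inequality $\Tr e^{X+Y}\le\Tr(e^Xe^Y)$, and Khintchine's inequality $\sqrt{L/2}\le\E|\epsilon_1+\dots+\epsilon_L|\le\sqrt L$ for independent uniform signs.

\subsection{Divergences}

The function $\Dt$ is the Bregman divergence of the negative von Neumann entropy.
It is nonnegative by Klein's inequality.
Applying this with second argument $e^{\ln P-L}$ gives, for $U\ge0$, $P>0$ and Hermitian $L$,
\begin{equation}\label{eq:gibbs}
\ip LU+\Dt(U\|P)\ge\Tr P-\Tr e^{\ln P-L}\ge\ip{\id-e^{-L}}P.
\end{equation}
Frenkel's integral formula \cite{Fre}, in the parametrization of \cite{HT}, states that for $\omega\ge0$ and $P>0$,
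\begin{equation}\label{eq:frenkel}
\Dt(\omega\|P)=\int_1^\infty\Big(\frac{\Tr(\omega-\gamma P)_+}{\gamma}+\frac{\Tr(P-\gamma\omega)_+}{\gamma^2}\Big)d\gamma.
\end{equation}

\section{Quantum applications}

\subsection{Recovering the entropic bound}

\begin{proposition}\label{prop:compare}
Let $\K\subseteq\Pos(\X)$.
Suppose $P>0$ satisfies $\Tr P\le A$ and $\Dt(\omega\|P)\le\chi$ for all $\omega\in\K$.
Then
\[
\Gamma(\K;V,T)\le10\sqrt{A\chi V}+4\min\{\chi,AT\}.
\]
If $\K$ contains a positive multiple of the identity, one may take $\chi=D^2$.
\end{proposition}

\begin{proof}
Substitute $\gamma=1+u$ in the first term of \eqref{eq:frenkel} and $\gamma=1/(1-u)$ in the second.
This shows that both $\Tr(\omega-P-uP)_+$ and $\Tr(P-\omega-uP)_+$ integrate to at most $\chi$ against $du/(1+u)$ on $(0,\infty)$.
By subadditivity, every $X\in\K-\K$ satisfies
\[
\int_0^\infty\Tr(X-2uP)_+\frac{du}{1+u}\le2\chi.
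\]
Take $Q=2aP$ with $a=\min\{1,\sqrt{\chi/A}\}$, so that $\Tr Q\le2\sqrt{A\chi}$.
Put $f(s)=\Tr(X-e^sQ)_+\le A$.
For $u=ae^s\ge a$ we have $ds=du/u\le(2/a)\,du/(1+u)$, and so $\int_0^\infty f\le4\chi/a$.

If $\chi\le A$, the claim follows from $w\le2\sqrt V$.
Otherwise $a=1$ and $\int_0^Tf\le\min\{4\chi,AT\}$.
Splitting the integral at $s=2\chi/A$ gives $\int_0^\infty f(s)s^{-1/2}ds\le4\sqrt{2A\chi}$, and the claim follows again.

Finally, under the last hypothesis the entropy maximizer $P$ in $\K$ is positive definite \cite[Section~4]{BGGSZ}.
First-order optimality bounds $\Dt(\omega\|P)$ by the entropy of $P$ minus that of $\omega$, which is at most $D^2$.
\end{proof}

When $V=T$, we have
\begin{equation}\label{eq:wT}
w(s)\le3\sqrt{T/(1+s)}\qquad(0\le s\le T).
\end{equation}
For $Q=\Delta\id/d$, the integrand in \eqref{eq:Gamma} vanishes beyond $s=\ln d$.
Thus $\Gamma(\K;T,T)\lesssim\Delta\sqrt{T\ln d}$, which recovers the Schatten bound as well.

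\subsection{Learning states of bounded energy}

\begin{corollary}[Online learning under an energy constraint]\label{cor:energy}
Let $H$ have eigenvalues $0=h_1\le\dots\le h_d$, let $\beta>0$, and let $\K$ be the set of states $\rho$ with $\ip H\rho\le\beta$.
Put $\mu_k=\beta/\max\{\beta,h_k\}$.
Then
\[
\R^*(\K;T,T)\asymp\sqrt T\Big(\sqrt{\mu_2}+\max_{2\le k\le d}\mu_k\sqrt{\min\{T,\ln k\}}\Big).
\]
\end{corollary}

\begin{proof}
Let $e_1,\dots,e_d$ be the eigenvectors and let $M$ be the maximum in the statement.
Every $\rho\in\K$ has $e_1^*\rho e_1\ge1-\mu_2$, so $\Delta\le4\sqrt{\mu_2}$ by the Fuchs--van de Graaf inequality.
The pure states $e_1$ and $\sqrt{1-\mu_2}\,e_1+\sqrt{\mu_2}\,e_2$ lie in $\K$, so $\Delta\ge2\sqrt{\mu_2}$.

For the upper bound, take $Q=2\Delta\sum_ii^{-2}e_ie_i^*$, whose trace is at most $4\Delta$.
Given $s\ge0$, let $k=\lfloor e^{s/3}\rfloor$ and let $\Pi$ project onto the $e_i$ with $i\le k$.
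Then $e^sQ\ge2k\Delta\Pi$.
For $X=\rho-\rho'$ and $N=\Pi X(\id-\Pi)$, we have $N+N^*\le k\Delta\Pi+N^*N/(k\Delta)$.
Therefore
\[
X\le(k+1)\Delta\Pi+\frac{N^*N}{k\Delta}+(\id-\Pi)\rho(\id-\Pi),
\qquad
\Tr(X-e^sQ)_+\le\frac\Delta k+\sum_{i>e^{s/3}}\rho_{ii}.
\]
The integral of the last expression against $ds/\sqrt{1+s}$ on $[0,T]$ is at most
\[
6\Delta+2\sum_i\rho_{ii}\sqrt{\min\{T,3\ln i\}}\le6\Delta+2\sqrt3M\sum_i\rho_{ii}(1+h_i/\beta)\le6\Delta+7M.
\]
Now apply Theorem~\ref{thm:upper} and \eqref{eq:wT}.

For the lower bound we use Lemma~\ref{lem:tree} below.
Its first claim gives the term $\sqrt{\mu_2T}$, which suffices if $T=1$.
For $T\ge2$ and $k\ge2$, take a tree of depth $m=\min\{\lfloor\log_2k\rfloor,\lfloor T/2\rfloor\}$ with leaves $\mu_k(e_ie_i^*-e_1e_1^*)\in\K-\K$ for $i\le2^m$.
Every $a_h$ equals $\mu_k$, so the regret is at least $\mu_k\sqrt{Tm}/4$.
\end{proof}

\section{Decomposing a matrix into scales}

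We first extract a single scale.

\begin{lemma}\label{lem:filter}
Let $X\in\Herm(\X)$, $x=\norm X_1$ and $M>0$.
There are $0\le S\le\id$ and matrices $Y_k=\Pi_kY_k$ such that
\begin{gather*}
X=SXS+\sum_k(Y_k+Y_k^*),\qquad SQS\le4Q,\qquad\Tr(SQS)\le x/M,\\
\sum_k\norm{Y_k}_1\le\tfrac52x,\qquad\sum_k2^{-k}\norm{Y_k}_2^2\le4Mx.
\end{gather*}
\end{lemma}

\begin{proof}
Put $R=MQ+|X|$ and $G=R^{-1/2}(R^{1/2}MQR^{1/2})^{1/2}R^{-1/2}$.
Then $GRG=MQ$, and $0\le G\le\id$ because the square root is operator monotone.
In particular, $GQG\le Q$ and $G|X|G\le MQ$.
Let $S=\id-G$.
We get $SQS\le2Q+2GQG\le4Q$.
Since $S^2\le\id-G^2$,
\[
M\Tr(SQS)\le\Tr(RS^2)\le\Tr R-\Tr(GRG)=x.
\]
The matrix $Y=GX(\id-G/2)$ satisfies $X=SXS+Y+Y^*$ and $\norm Y_1\le x$.
Also
\[
\norm{Q^{-1/2}Y}_2\le\op{Q^{-1/2}G|X|^{1/2}}\,\norm{|X|^{1/2}}_2\le\sqrt{Mx}.
\]

It remains to split $Y$.
Take a singular value decomposition $Y=\sum_iy_iu_iv_i^*$ with $y_i>0$, and put $z_i=\norm{Q^{-1/2}u_i}$.
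Then $\sum_iy_i\le x$ and $\sum_iy_i^2z_i^2\le Mx$.
Let $k(i)=\max\{k_0,\lfloor\log_2(y_i/M)\rfloor\}$, and define
\[
u_{ik}=\begin{cases}(\Pi_k-\Pi_{k+1})u_i&k<k(i),\\ \Pi_ku_i&k=k(i),\\0&k>k(i),\end{cases}
\qquad Y_k=\sum_iy_iu_{ik}v_i^*.
\]
Then $\sum_kY_k=Y$ and $\Pi_kY_k=Y_k$.
Since $Q\le2^{k+1}$ on the range of $\Pi_k-\Pi_{k+1}$,
\[
\sum_{k<k(i)}2^{-k}\norm{u_{ik}}^2\le2z_i^2.
\]
Moreover, $\sum_{k_0\le k<k(i)}2^k\le y_i/M$ and $2^{-k(i)}\le2M/y_i$.
Two applications of Cauchy--Schwarz give
\[
\sum_k\norm{Y_k}_1\le\sum_iy_i\big(1+z_i\sqrt{2y_i/M}\big)\le(1+\sqrt2)x.
\]
As the $v_i$ are orthonormal, $\sum_k2^{-k}\norm{Y_k}_2^2\le\sum_iy_i^2(2M/y_i+2z_i^2)\le4Mx$.
\end{proof}

We now iterate, with thresholds $M_j=16\cdot4^je^{4^j}$ and weights $W_j=4^j+2^j\sqrt V$.

\begin{lemma}[Multiscale decomposition]\label{lem:decomp}
For each $X\in\K-\K$ there are matrices $Y_{jk}=\Pi_kY_{jk}$ and numbers $x_0,\dots,x_{J+1}\ge0$ such that
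\begin{gather*}
\Big\lVert X-\sum_{j,k}(Y_{jk}+Y_{jk}^*)\Big\rVert_1=x_{J+1},\qquad\sum_{j=0}^{J+1}W_jx_j\le30\Gamma_Q,\\
\sum_k\norm{Y_{jk}}_1\le\tfrac52x_j,\qquad\sum_k2^{-k}\norm{Y_{jk}}_2^2\le4M_jx_j\qquad(0\le j\le J).
\end{gather*}
\end{lemma}

\begin{proof}
Start from $X_0=X$.
Apply Lemma~\ref{lem:filter} to $X_j$ and $M_j$ to get $S_j$ and $Y_{jk}$, and put $X_{j+1}=S_jX_jS_j$.
With $x_j=\norm{X_j}_1$, only the weighted sum needs proof.

Let $f(s)=\Tr(X-e^sQ)_++\Tr(-X-e^sQ)_+$.
The contraction $L_j=S_{j-1}\cdots S_0$ satisfies $X_j=L_jXL_j^*$ and $L_jQL_j^*\le4^jQ$.
Write $\pm X\le e^{4^j}Q+P_\pm$ with $P_\pm\ge0$ and $\Tr(P_++P_-)=f(4^j)$.
Conjugating by $L_{j+1}$ gives
\[
\pm X_{j+1}\le4^je^{4^j}S_jQS_j+L_{j+1}P_\pm L_{j+1}^*.
\]
Both right-hand sides are positive semidefinite.
Adding their traces yields $x_{j+1}\le x_j/8+f(4^j)$.
Since $W_{j+1}\le4W_j$, summing and rearranging gives
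\begin{equation}\label{eq:rec}
\sum_{j=0}^{J+1}W_jx_j\le2W_0x_0+8\sum_{j=0}^JW_jf(4^j).
\end{equation}
Let $g$ be the maximum in \eqref{eq:Gamma}, so that $\int_0^Twf\le2g$.
The integral of $w$ over $[4^{j-1},4^j]$, or over $[0,1]$ when $j=0$, is at least $\frac23W_j$.
As $f$ is nonincreasing, $\sum_{j\le J}W_jf(4^j)\le3g$.
Finally, $x_0\le f(1)+2e\Tr Q$, so $W_0x_0\le3g+11\sqrt V\Tr Q$.
The right side of \eqref{eq:rec} is thus at most $30g+22\sqrt V\Tr Q$.
\end{proof}

\section{Bounding the regret}\label{sec:upper}

\begin{lemma}\label{lem:rftl}
For every $(\omega,U)\in\mathcal L$, Algorithm~\ref{alg} satisfies
\[
\sum_t\ip{\nabla_t}{\omega_t-\omega}\le60\Gamma_Q+\sum_{j,k}\Big(\frac{\Dt(U_{jk}\|\lambda_{jk}\id)}{\eta_j}+\eta_j\Big\langle\sum_tG_{tk}^2,U_{jk}\Big\rangle\Big).
\]
\end{lemma}

\begin{proof}
The set $\mathcal L$ contains the point with $\omega=\omega_0$ and $U_{jk}=\lambda_{jk}\id$.
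Minimizers exist because $F_0$ grows superlinearly and $\K$ is compact.
Every $U^t_{jk}$ is positive definite, by the argument of \cite[Section~4]{BGGSZ}: a zero eigenvalue would give $F_{t-1}$ the derivative $-\infty$ along the segment toward that point.
First-order optimality now gives
\[
F_{t-1}(U^{t+1})\ge F_{t-1}(U^t)+\sum_{j,k}\eta_j^{-1}\Dt(U^{t+1}_{jk}\|U^t_{jk}).
\]
Apply \eqref{eq:gibbs} with $L=\eta_jG_{tk}+\eta_j^2G_{tk}^2$.
Since $\op{\eta_jG_{tk}}\le\frac12$, and $1-e^{-y-y^2}\ge y$ for $|y|\le\frac12$, we obtain
\[
F_t(U^{t+1})-F_{t-1}(U^t)\ge\sum_{j,k}\ip{G_{tk}}{U^t_{jk}}.
\]
Here $U^{T+1}$ denotes the minimizer of $F_T$.
Summing over $t$ and using $F_0\ge0$ gives $\sum_{t,j,k}\ip{G_{tk}}{U^t_{jk}}\le F_T(U)$.
Finally, $\ip{G_{tk}}{U_{jk}}=\ip{\nabla_t}{\Pi_kY_{jk}+Y_{jk}^*\Pi_k}$.
So at every point of $\mathcal L$, the sum $\sum_{j,k}\ip{G_{tk}}{U_{jk}}$ is within $30\Gamma_Q/T$ of $\ip{\nabla_t}{\omega-\omega_0}$.
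Using this for the learner and the comparator in each round proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By convexity of the losses, it suffices to bound $\sum_t\ip{\nabla_t}{\omega_t-\omega}$ by $2400\Gamma_Q$ for each $\omega\in\K$.
Apply Lemma~\ref{lem:decomp} to $\omega-\omega_0$, and set
\[
U_{jk}=\lambda_{jk}\id+\begin{bmatrix}|Y_{jk}^*|&Y_{jk}\\Y_{jk}^*&|Y_{jk}|\end{bmatrix}.
\]
The block matrix is positive semidefinite, and its nonzero eigenvalues are twice the nonzero singular values of $Y_{jk}$.
Since $W_{J+1}>T$, the pair $(\omega,U)$ lies in $\mathcal L$.

For $y,L\ge0$ and $\lambda>0$,
\[
(\lambda+2y)\ln(1+2y/\lambda)-2y\le2y\ln(1+2y/\lambda)\le2Ly+4e^{-L}y^2/\lambda.
\]
Take $L=\ln(16\cdot4^jM_j)\le7\cdot4^j$, and sum over singular values and over $k$.
As $4^j/\eta_j\le2W_j$, we get
\[
\eta_j^{-1}\sum_k\Dt(U_{jk}\|\lambda_{jk}\id)\le\eta_j^{-1}(5L+1)x_j\le72W_jx_j.
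\]
Next, $G_{tk}^2=\Pi_k\nabla_t^2\Pi_k\oplus\nabla_t\Pi_k\nabla_t$ and $\sum_t\nabla_t^2\le V\id$.
Hence $\sum_tG_{tk}^2$ has norm at most $V$ and trace at most $2V\Tr\Pi_k$.
By \eqref{eq:ranks} and $\eta_jV\le2^{j-1}\sqrt V$,
\[
\eta_j\sum_k\Big\langle\sum_tG_{tk}^2,U_{jk}\Big\rangle\le\eta_jV\big(5x_j+4^{1-j}\Tr Q\big)\le3W_jx_j+2^{1-j}\sqrt V\Tr Q.
\]
Summing over $j$, the bound of Lemma~\ref{lem:rftl} is at most $(60+75\cdot30+4)\Gamma_Q$.
\end{proof}

\section{Lower bounds for every set}\label{sec:lower}

Throughout, $B=C=1$ and $\ell_t(y)=y$.
Suppose a random sequence $(E_t)$ always satisfies \eqref{eq:adm}, and each $E_t$ has mean zero given the past.
Every learner then has expected loss zero against $(E_t)$ and against $(-E_t)$.
With $\Sigma=\sum_tE_t$, it follows that
\begin{equation}\label{eq:random}
\R^*(\K;V,T)\ge\E\max_{\omega\in\K}\ip\Sigma\omega,\qquad
2\R^*(\K;V,T)\ge\E\max_{X\in\K-\K}\ip\Sigma X.
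\end{equation}
Unused rounds are filled with $E_t=0$.

\subsection{Random objects and their tests}

Set $n=\lfloor\min\{T,\ln d\}/5\rfloor$.

\begin{lemma}\label{lem:dual}
There is a finitely supported random tuple $(\omega,\omega',P_1,\dots,P_n)$, with $\omega,\omega'\in\K$ and projectors $P_h$, such that
\[
\E P_h\le64^{-h}\id,\qquad\Gamma(\K;V,T)\le11\Delta\sqrt V+5\sum_{h=1}^nw(h)\,\E\ip{P_h}{\omega-\omega'}.
\]
\end{lemma}

\begin{proof}
For $Q\ge0$, use the reference $Q+\Delta\id/d$.
The integrand in \eqref{eq:Gamma} vanishes for $s\ge\ln d$, and $[0,5]$ contributes at most $10\Delta\sqrt V$.
Monotonicity on each interval $[5h,5h+5]$ bounds $\Gamma(\K;V,T)-11\Delta\sqrt V$ by
\[
\inf_{Q\ge0}\ \max\Big\{\sqrt V\Tr Q+5\sum_{h=1}^nw(h)\,\E\ip{P_h}{\omega-\omega'-e^{5h}Q}\Big\},
\]
where the maximum is over distributions of the tuple.
The expression is affine in $Q$ and affine in the moments $\E P_h$ and $\E\ip{P_h}{\omega-\omega'}$.
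These moments range over a compact convex set and are attained by finitely supported distributions.
Sion's minimax theorem lets us exchange the infimum and the maximum.
The inner infimum is finite only if $5\sum_hw(h)e^{5h}\E P_h\le\sqrt V\id$, and it is then attained at $Q=0$.
This constraint implies $\E P_h\le\sqrt{1+h}\,e^{-5h}\id\le64^{-h}\id$.
\end{proof}

\subsection{Tournaments with a fixed horizon}

Consider a complete binary tree of depth $m$ whose leaves carry possibly random elements of $\K-\K$.
A node $v$ of height $h\ge1$ has $2^h$ leaves below it and children $v+$ and $v-$.
Let $\bar X_v$ be the average of these leaves, and let $Z_v=(\bar X_{v+}-\bar X_{v-})/2$.
Write $a_h$ for the mean of $\E\norm{Z_v}_1$ over the nodes of height $h$.
The next lemma adapts the standard block construction for regret lower bounds \cite{BPS}.

\begin{lemma}\label{lem:tree}
We have $\R^*(\K;V,T)\ge\Delta\sqrt V/4$.
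For every such tree and every $t\ge2m$,
\[
\R^*(\K;t,t)\ge\frac14\Big(t\sum_{h=1}^ma_h^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For the first claim, take $X\in\K-\K$ with $\norm X_1=\Delta$.
Play $\operatorname{sign}(X)$ times an independent uniform sign for $\lfloor V\rfloor$ rounds, and apply \eqref{eq:random}.

For the second, assume some $a_h>0$ and put $L_h=\lceil ta_h^2/(2\sum_ia_i^2)\rceil$, so that $\sum_hL_h\le t$.
Start at the root.
At a node $v$ of height $h$, play $\operatorname{sign}(Z_v)$ times a fresh sign for $L_h$ rounds.
Then move to the child $vb$, where $b$ is the majority sign and ties are broken by a fair coin.
The later moves are uniform, so the final leaf $X$ has conditional mean $\bar X_v+bZ_v$.
This block therefore contributes $a_h\E|\epsilon_1+\dots+\epsilon_{L_h}|\ge a_h\sqrt{L_h/2}$ to $\E\ip\Sigma X$.
Sum over $h$ and apply \eqref{eq:random}.
\end{proof}

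\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $V=T$.
Place independent copies of the tuple from Lemma~\ref{lem:dual} at the leaves, and label each leaf by its $X=\omega-\omega'$.
Fix a node $v$ of height $h$.
Then $Z_v=2^{-h}\sum_i\xi_iX_i$, where $\xi_i=\pm1$ records the side of leaf $i$.
Let $P^i$ be the $h$th projector of that leaf, and define the unitaries
\[
O_i=\id-P^i+\mathrm i\,\xi_iP^i,\qquad O=O_1O_2\cdots O_{2^h}.
\]
We have $\operatorname{Im}\Tr(\xi_iO_iX_i)=\ip{P^i}{X_i}$.
Removing the factors other than $O_i$ one at a time, from the two ends of the product, gives
\[
|\Tr(OX_i)-\Tr(O_iX_i)|\le\sqrt2\sum_{l\ne i}\norm{P^lX_i}_1.
\]
Now $\norm{P^lX_i}_1\le(\Delta\ip{P^l}{|X_i|})^{1/2}$, which has mean at most $8^{-h}\Delta$ by independence.
Since $\norm{Z_v}_1\ge\operatorname{Im}\Tr(OZ_v)$, we get $a_h\ge\E\ip{P_h}X-\sqrt2\,4^{-h}\Delta$.
Lemma~\ref{lem:dual} and \eqref{eq:wT} yield
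\begin{equation}\label{eq:ah}
\Gamma(\K;T,T)\lesssim\sqrt T\Big(\Delta+\sum_{h=1}^n\frac{a_h}{\sqrt{1+h}}\Big).
\end{equation}
The first claim follows from Cauchy--Schwarz and Lemma~\ref{lem:tree}.

Under the hypothesis of the second claim, Lemma~\ref{lem:tree} gives $\Delta\le4\kappa$.
With $t=2m$, it also gives $\sum_{h\le m}a_h^2\lesssim\kappa^2m^{2\gamma-1}$ for every $m\le n$.
The terms with $2^i\le h<2^{i+1}$ in \eqref{eq:ah} thus sum to $O(\kappa2^{i(\gamma-1/2)})$.
Summing this geometric series completes the proof.
\end{proof}

\subsection{Tournaments with a variance budget}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
The second inequality follows from Lemma~\ref{lem:tree} and $\Delta\le2A$.
For the first, Lemma~\ref{lem:dual} lets us assume $n\ge1$.

\emph{Step 1: Orthogonal tests.}
For a tuple from Lemma~\ref{lem:dual}, let $N=\sum_h32^hP_h$, so that $\E N\le\id$.
For $1\le l\le n$, let $\Theta_l$ be the spectral projector of $N$ for $(16^l,\infty)$, and let $\Theta_{n+1}=0$.
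The projectors $R_l=\Theta_l-\Theta_{l+1}$ are mutually orthogonal and satisfy $\E R_l\le16^{-l}\id$.
From $P_h\le32^{-h}N$ we get $\op{P_h(\id-\Theta_h)}^2\le2^{-h}$.
Hence
\[
\ip{P_h}{\omega-\omega'}\le\norm{P_h\omega^{1/2}}_2^2\le2\ip{\Theta_h}\omega+2^{1-h}A.
\]
Put $r_l=\E\ip{R_l}\omega$.
Since $\sum_{h\le l}w(h)\le l+2\sqrt{Vl}$, Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:goal}
\Gamma(\K;V,T)\lesssim A\sqrt V+\sum_{l=1}^nr_l\sqrt{Vl}+\sum_{l=1}^nr_l\,l.
\end{equation}
We will build one adversary for each sum.

\emph{Step 2: A decoder.}
Place independent tuples at the leaves of a tree of depth $n$, and fix the path from the root to a leaf $I$.
Consider the following sequential measurement.
For $l=n,\dots,1$, go in a fixed order through the leaves $i$ below the path's node of height $l$.
Measure the projector $R_l$ of leaf $i$, and stop with outcome $(l,i)$ at the first success.
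The resulting effects $M_{l,i}$ sum to at most $\id$, and $M_{l,i}$ depends on the path only down to height $l$.
We claim that
\begin{equation}\label{eq:decode}
\E\ip{M_{l,I}}{\omega_I}\ge r_l-4A2^{-l},\qquad\E\sum_{i\ne I}\ip{M_{l,i}}{\omega_I}\le4A2^{-l}.
\end{equation}

Start with $\phi=\phi'=\omega_I^{1/2}$.
At each test $R$, replace $\phi$ by $(\id-R)\phi$.
Update $\phi'$ in the same way, but only at the tests of leaf $I$.
The outcome of a test $R$ has weight $\norm{R\phi}_2^2$, with $\phi$ taken just before that test.
Use the norm $\norm\cdot_*=(\E\norm\cdot_2^2)^{1/2}$.
A test of leaf $I$ does not increase $\norm{\phi-\phi'}_*$.
A test $R$ of another leaf at level $l'$ increases it by at most $\norm{R\phi'}_*$.
This is at most $4^{-l'}\sqrt A$, because $\phi'$ depends only on the tuple at $I$.
Through level $l$, these increments sum to at most
\[
\sum_{l'\ge l}2^{l'}4^{-l'}\sqrt A\le2^{1-l}\sqrt A.
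\]
So each of the fewer than $2^l$ tests of other leaves at level $l$ has $\norm{R\phi}_*\le2^{1-l}\sqrt A$.
At the test $R_l$ of leaf $I$, orthogonality gives $R_l\phi'=R_l\omega_I^{1/2}$, and so $\norm{R_l\phi}_*\ge\sqrt{r_l}-2^{1-l}\sqrt A$.
As $r_l\le A$, this proves \eqref{eq:decode}.

\emph{Step 3: The adversaries.}
Both adversaries descend the tree, spending one block of rounds at each node.
At a node of height $h$ and for $l\ge h$, let $M_{l,\pm}$ be the sum of the $M_{l,i}$ over the leaves below the child $\pm$.
The adversary plays
\[
E_t=\sum_{l\ge h}\big(c_{t,l,+}M_{l,+}+c_{t,l,-}M_{l,-}\big)
\]
and then moves to a child $b$.
The coefficients and $b$ are generated by fresh coins, independent of the tuples, in one of two ways.
\begin{itemize}
\item[(a)] The block has $L=\lceil V/h\rceil$ rounds, and $c_{t,l,\pm}=\pm\epsilon_t\sqrt{V/(lL)}$ for uniform signs $\epsilon_t$.
The child $b$ is the majority sign, with ties broken by a fair coin.
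\item[(b)] The block has at most $n$ rounds.
In each round, side $+$ is eliminated with probability $\delta=1/(2n)$, side $-$ is eliminated with probability $\delta$, and otherwise neither is.
The coefficient is $(\delta-1)/2$ for an eliminated side and $\delta/2$ for any other side.
The block ends at the first elimination, and $b$ is the surviving side.
If there is no elimination, $b$ is uniform.
\end{itemize}
In both cases the coefficients have conditional mean zero and modulus at most $1$.
An outcome $(l,i)$ takes part in at most $l$ blocks.
Its squared coefficients sum to at most $V$ in (a), and to at most $(n^2\delta^2+1)/4\le V$ in (b).
By \eqref{eq:kadison}, both sequences satisfy \eqref{eq:adm}.
They use at most $V(1+\ln n)+n$ and $n^2$ rounds, respectively.
Both numbers are at most $T$, since $n\le(\ln d)/5$.

\emph{Step 4: The gain.}
Let $I$ be the leaf reached.
By symmetry and the mean-zero property, the sums of $c_{t,l,b}$ and of $c_{t,l,-b}$ over the block at height $h$ have conditional means $\alpha_{h,l}$ and $-\alpha_{h,l}$ given $I$, where $\alpha_{h,l}$ does not depend on $I$.
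In (a), Khintchine's inequality gives $\sqrt{V/(2l)}\le\alpha_{h,l}\le\sqrt{V/l}$.
In (b), $2\delta$ times the expected block length is the probability of an elimination, which is at least $\frac12$.
Hence $\frac18\le\alpha_{h,l}\le\frac14$.
The tuples are independent of the coins, so \eqref{eq:random} and \eqref{eq:decode} give
\[
\R^*(\K;V,T)\ge\E\ip\Sigma{\omega_I}\ge\sum_{l=1}^n\sum_{h=1}^l\alpha_{h,l}\big(r_l-8A2^{-l}\big).
\]
Adversary (a) thus bounds the first sum in \eqref{eq:goal} by $O(\R^*+A\sqrt V)$, and adversary (b) bounds the second by $O(\R^*+A)$.
\end{proof}

\appendix

\section{Sharpness of the doubly logarithmic terms}\label{app:sharp}

\begin{proposition}[Sharpness]
For all large $m$ there is a compact convex $\K\subseteq\Pos(\X)$ with $A\le1$ and $\ln\ln d\asymp m$ such that, whenever $T\ge4^m$ and $1\le V\le T$,
\[
\Gamma(\K;V,T)\gtrsim m\sqrt V,\qquad\R^*(\K;V,T)\lesssim\sqrt{mT}.
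\]
\end{proposition}

For these sets, the gap at $V=T$ is of order $\sqrt{\ln\ln d}$, and the first inequality of Theorem~\ref{thm:lower}(i) requires $T\gtrsim V\ln\ln d$.

\begin{proof}
Let $\mathbb F$ be the field of order $2^{4^m}$, and index a basis of $\X$ by $(a,b)\in\mathbb F^2$.
For uniform $(a,b)$, the variables $u_i=ai+b$ with $i\in\mathbb F$ are uniform and pairwise independent.
For $1\le j\le m$, choose $S_j\subseteq\mathbb F$ of density $\delta_j=2^{-4^j}$, and let $f_j$ be its indicator divided by $\delta_j$.
Let $\K$ be the convex hull of the diagonal matrices $\omega_i$ with entries $d^{-1}\sum_j2^{-j}f_j(u_i)$.

To bound $\Gamma$, let $\bar\omega$ be the average of the $\omega_i$, and let $P_{ij}$ project onto the coordinates with $a\ne0$ and $u_i\in S_j$.
Then $\ip{P_{ij}}{\omega_i}\ge2^{-j-1}$, and the average of $P_{ij}$ over $i$ is at most $\delta_j\id$.
So for uniform $i$ and any reference $Q$,
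\[
\E\Tr(\omega_i-\bar\omega-e^sQ)_+\ge2^{-j-1}-e^s\delta_j(1+\Tr Q).
\]
On $[4^j/4,4^j/2]$ we have $e^s\delta_j\le(\sqrt e/2)^{4^j}$, and $(1+s)^{-1/2}$ has integral of order $2^j$.
Summing over $j$, the maximum in \eqref{eq:Gamma} is at least $\sqrt V\max\{0,cm-c'(1+\Tr Q)\}$ for universal $c,c'>0$.
Hence $\Gamma_Q\gtrsim m\sqrt V$ for large $m$.

To bound the regret, run RFTL on the mixing weights $p$, which range over the simplex on $\mathbb F$.
Use the regularizer $\psi(p)=\sum_{j=1}^m\sum_ip_i^{1+4^{-j}}\in[0,m]$.
At an interior point its Hessian is diagonal, with entries $\kappa_i\ge\sum_j4^{-j}p_i^{4^{-j}-1}$.
Let $j(i)$ be the least $j\le m$ with $p_i\ge\delta_j^2$, or $\infty$ if there is none.
If $j(i)\le m$, then $p_i\kappa_i\ge4^{-j(i)-1}$.
If $j<j(i)$, then $\kappa_i\ge p_i^{-3/4}/4\ge1/(4\delta_j)$.

Let $\sum_iy_i=0$ and $\nu^2=\sum_i\kappa_iy_i^2$.
Each $f_j(u_i)-1$ has mean zero, mean absolute value at most $2$, and variance at most $1/\delta_j$.
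Pairwise independence gives
\begin{align*}
\Big\lVert\sum_iy_i\omega_i\Big\rVert_1
&\le\sum_j2^{-j}\Big(2\sum_{i:\,j(i)\le j}|y_i|+\Big(\sum_{i:\,j(i)>j}y_i^2/\delta_j\Big)^{1/2}\Big)\\
&\le8\sum_i\sqrt{p_i\kappa_i}\,|y_i|+2\nu\le10\nu.
\end{align*}
Thus $\psi$ is $\frac1{100}$-strongly convex in the norm $\norm{\sum_iy_i\omega_i}_1$, in which the losses are $1$-Lipschitz.
For such losses, RFTL with a $\sigma$-strongly convex regularizer of range $m$ has regret $O(\sqrt{mT/\sigma})$ \cite[Theorem~2.11]{Sha}.
\end{proof}

\end{document}
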